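# TWO-SIDED CONCENTRATION OF MEASURE FOR BLOCK DIAGONAL MATRICES WITH REPEATED BLOCKS

Claude

*Autonomous unpublished manuscript*

***Abstract*—A concentration inequality bounds the probability that a random compressive operator distorts the norm of a signal, but it does not say how large that probability really is. In this paper we determine it for block diagonal matrices that repeat one block of i.i.d. Gaussian entries. For every nonzero signal, every tolerance, and every number $M$ of rows per block, the probability lies within a factor $e^{1/\sqrt M}$ of an explicit expression, in which the Chernoff bound for each tail is multiplied by a Gaussian Mills ratio. In each tail, $M$ can be replaced by an effective number of measurements $\nu\ge M$ that reflects the diversity of the signal. One correction term reduces the error to $6/\nu$ times the leading term, and we bound the remainder explicitly at every higher order. None of the constants depends on the signal, the dimensions, or the tolerance.**

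***Index Terms*—Compressive Sensing, concentration of measure, block diagonal matrices, Gaussian quadratic forms, saddlepoint approximation.**

## I. Introduction

Many acquisition systems receive a long signal in pieces and must compress every piece with the same hardware. Sensor networks and streaming devices are typical examples. To choose the number of measurements in such a system, one needs the probability that the energy of a signal is badly distorted. An upper bound on this probability certifies a design, and a matching lower bound shows that the design is not wasteful.

Let $x=[x_1^T\ \cdots\ x_J^T]^T\in\mathbb R^{NJ}$ be a nonzero signal with components $x_j\in\mathbb R^N$. Let $\widetilde\Phi$ be an $M\times N$ matrix with i.i.d. zero mean Gaussian entries of variance $1/M$, and let

$$\Phi=\operatorname{diag}(\widetilde\Phi,\dots,\widetilde\Phi)\in\mathbb R^{MJ\times NJ}.\tag{1}$$

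Write $\lambda$ for the vector of eigenvalues of $\sum_jx_jx_j^T$. Rozell, Yap, Park, and Wakin proved the following.

**Theorem I.1.** [1, Theorem II.2] *For every $\epsilon>0$,*

$$P\big(\big|\|\Phi x\|_2^2-\|x\|_2^2\big|>\epsilon\|x\|_2^2\big)\le2\exp\Big\{-M\min\Big(\frac{\epsilon^2\|\lambda\|_1^2}{256\|\lambda\|_2^2},\frac{\epsilon\|\lambda\|_1}{16\|\lambda\|_\infty}\Big)\Big\}.$$

Thus the diversity $\Lambda=\|\lambda\|_1^2/\|\lambda\|_2^2$ controls the exponent for small $\epsilon$. This theory was developed further in [2] and extended to the Restricted Isometry Property in [3].

Since $\|\Phi x\|_2^2$ is a Gaussian quadratic form, three other lines of work apply to it. The first bounds the moment generating function. It gives better constants [4], [5], and recently the optimal Bernstein parameters for subgaussian inputs [6]. No such bound can improve on the Chernoff bound. The second finds the worst spectrum in a class, in suitable tail regions [7], [8]. Those bounds need not be close to the truth for a given signal.

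The third line is closest to ours. The expansions of Esscher, Bahadur and Rao, and Lugannani and Rice [9]–[11] refine the Chernoff bound, and saddlepoint formulas are widely used for quadratic forms [12]. Their classical error theory is asymptotic, in the number of summands or in the threshold, and can be uniform in the threshold for a fixed law [13], [14]. Non-asymptotic versions hold over a restricted range of deviations under boundedness or Bernstein conditions [15], [16]. For a single gamma variable, Harremoës [17] gives Gaussian comparisons at all thresholds.

In this paper we prove explicit bounds that hold for all spectra, all thresholds, and all $M\ge1$ at once. Our main result, Theorem II.1, implies that

$$e^{-1/\sqrt M}\le\frac{P\big(\big|\|\Phi x\|_2^2-\|x\|_2^2\big|>\epsilon\|x\|_2^2\big)}{T(1+\epsilon)+T(1-\epsilon)}\le e^{1/\sqrt M},\tag{2}$$

where $T$ is defined in (7) and $T(t)=0$ for $t\le0$. The function $T$ and its corrections are classical: they are the terms of Esscher's expansion. Our contribution is the error bounds, for which we know of no earlier counterpart with this uniformity.

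The proof integrates along the path of steepest descent, a standard device for quadratic forms [18]. In the theory of Lévy processes with completely monotone jumps, this path is known as the spine [19]. We locate it by inequalities that hold along its whole length.

## II. Main result

We use two established results. Let $\ell_1\ge\dots\ge\ell_n>0$ be the nonzero entries of $\lambda/\|\lambda\|_1$, and let $Y=\|\Phi x\|_2^2/\|x\|_2^2$.

**Lemma II.1.** [1, Lemmas II.2 and II.3] *With $\alpha=M/2$, the variable $\alpha Y$ has the law of $\sum_j\ell_jG_j$, where the $G_j$ are independent gamma variables of shape $\alpha$ and scale $1$.*

Let $Q$ be the standard normal tail function, and put $R(u)=e^{u^2/2}Q(u)$.

**Lemma II.2.** [20, Eq. 7.7.1], [21] *For $u>0$,*

$$R(u)=\frac1\pi\int_0^\infty\frac{u\,e^{-\rho^2/2}}{u^2+\rho^2}\,d\rho,\qquad\sqrt{2\pi}R(u)\ge\frac{\sqrt{u^2+4}-u}2.$$

The first formula gives

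$$\psi(u):=u\big(1-\sqrt{2\pi}\,uR(u)\big)=\frac{\sqrt{2\pi}\,u}{\pi}\int_0^\infty\frac{\rho^2e^{-\rho^2/2}}{u^2+\rho^2}\,d\rho,\tag{3}$$

$$B(u):=u^3R(u)+\frac{1-u^2}{\sqrt{2\pi}}=\frac1\pi\int_0^\infty\frac{\rho^4e^{-\rho^2/2}}{u^2+\rho^2}\,d\rho.\tag{4}$$

The lower bound $b=(\sqrt{u^2+4}-u)/2$ satisfies $b^2+ub=1$. Hence $\psi(u)\le b(1-b^2)$, and so

$$0\le\psi(u)\le\min\Big(\frac2{3\sqrt3},\ \sqrt{2\pi}R(u)\Big).\tag{5}$$

We now set up the notation for the theorem. Fix a threshold $t>0$, $t\ne1$, and let $\varsigma=\operatorname{sign}(t-1)$. Write $p(t)=P(\varsigma Y>\varsigma t)$. This is the upper tail when $t>1$ and the lower tail when $t<1$. By monotonicity there is a unique $\theta<1/\ell_1$ such that

$$\sum_j\mu_j=t,\qquad\mu_j:=\frac{\ell_j}{1-\theta\ell_j},$$

and $\theta$ has sign $\varsigma$. We call $\mu$ the *tilted spectrum*. Define

$$I=\frac M2\Big(\theta t+\sum_j\log(1-\theta\ell_j)\Big),\quad u=|\theta|\sqrt{\frac M2}\|\mu\|_2,\quad\nu=M\frac{\|\mu\|_2^2}{\|\mu\|_\infty^2},\quad\kappa=\sqrt{\frac8M}\frac{\|\mu\|_3^3}{\|\mu\|_2^3}.\tag{6}$$

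Here $e^{-I}$ is the Chernoff bound for $p(t)$, and $M\le\nu\le Mn$. Finally, let

$$T(t)=e^{-I}R(u),\qquad T_1(t)=e^{-I}\Big(R(u)-\varsigma\frac\kappa6B(u)\Big).\tag{7}$$

**Theorem II.1.** *Let $\Phi$ be the Gaussian matrix (1) with any $M\ge1$, let $x\ne0$, and let $t>0$, $t\ne1$. Then*

$$\frac{e^{-1/(6\nu)}}{1+0.55/\sqrt\nu}\le\frac{p(t)}{T(t)}\le\sqrt{1+\frac6\nu}\qquad(t>1),\tag{8}$$

$$1\le\frac{p(t)}{T(t)}\le\frac1{1-0.55/\sqrt\nu}\qquad(t<1).\tag{9}$$

*In both cases*

$$\Big|\log\frac{p(t)}{T(t)}\Big|\le\frac1{\sqrt\nu}\qquad\text{and}\qquad|p(t)-T_1(t)|\le\frac6\nu\,T(t).\tag{10}$$

Adding the two tails and using $\nu\ge M$ gives (2).

The proof rests on four lemmas, which are proved in the appendix. In them, $\alpha>0$ and $1=b_1\ge\dots\ge b_n>0$ are arbitrary, and

$$H(z)=-\alpha\sum_j\big(\log(1-b_jz)+b_jz\big),\qquad a=\alpha\sum_jb_j^2,\qquad m=\frac{\sum_jb_j^3}{\sum_jb_j^2}\le1.$$

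We also fix a real number $c<1$, $c\ne0$, and write $s=|c|$ and $\varsigma=-\operatorname{sign}c$. The function arccot takes values in $(0,\pi)$.

**Lemma II.3.** *The points of the open upper half-plane at which $H$ is real form a smooth curve $z(w)=\xi+i\eta$, $w>0$, with $H(z(w))=-w$, $z(0+)=0$, and $\xi>0$. Let $\beta=\operatorname{arccot}((s+\varsigma\xi)/\eta)$. For independent gamma variables $G_j$ of shape $\alpha$ and scale $1$,*

$$P\Big(\varsigma\sum_j\frac{b_jG_j}{1-cb_j}>\varsigma\alpha\sum_jb_j\Big)=\frac{e^{-H(c)}}\pi\int_0^\infty\beta(w)e^{-w}\,dw.$$

The number $\beta$ is the angle at $c$ subtended by $0$ and $z(w)$. We compare it with two reference angles. The first is

$$\beta_0=\arctan(U/s),\qquad U=\sqrt{2w/a}.$$

The second is the angle $\beta_*$ of the curve $z_*=\xi_*+i\eta_*$ obtained by taking $n=1$ and shape $a$, with the same $c$ and $w$.

**Lemma II.4.** *For all $w>0$ we have $\varsigma\beta\ge\varsigma\beta_*$. Moreover, $\eta_*\le U$ and $\xi_*=1-\eta_*\cot\eta_*$.*

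**Lemma II.5.** *For all $w>0$, we have $\beta\le\sqrt{1+U^2}\,\beta_0$ if $\varsigma=1$, and $\beta\ge\beta_0$ if $\varsigma=-1$. In both cases*

$$\Big|\beta-\beta_0+\varsigma\frac m3U\sin^2\beta_0\Big|\le U^2\beta_0.\tag{11}$$

**Lemma II.6.** *Let $G$ be a gamma variable of shape $a$ and scale $1$. Put $G^\circ=\varsigma(G-a)/\sqrt a$ and $u=s\sqrt a$. Then*

$$R(u)=e^{\vartheta}\,\mathbf E\Big[1+\varsigma\frac{\psi(G^\circ)}{\sqrt a}\ \Big|\ G^\circ>u\Big]\cdot\frac1\pi\int_0^\infty\beta_*e^{-w}\,dw,$$

*where $\vartheta\in(0,1/(12a))$ is the remainder in Stirling's formula for $\log\Gamma(a)$.*

*Proof of Theorem II.1:*

We first write $p/T$ as an average of $\beta/\beta_0$, and then insert the bounds on this ratio.

Take $\alpha=M/2$, $b_j=\mu_j/\mu_1$, and $c=-\theta\mu_1$. Then $1-cb_j=1/(1-\theta\ell_j)$. In particular $c<1$, and the two definitions of $\varsigma$ agree. Direct substitution gives

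$$\ell_j=\frac{\mu_1b_j}{1-cb_j},\qquad H(c)=I,\qquad a=\frac\nu2,\qquad s\sqrt a=u,\qquad\frac m{\sqrt a}=\frac\kappa2.$$

By Lemmas II.1 and II.3, $p=e^{-I}\pi^{-1}\int_0^\infty\beta e^{-w}dw$. With $\rho=\sqrt{2w}$ we have $\beta_0=\arctan(\rho/u)$. Integration by parts and Lemma II.2 then give $\pi^{-1}\int_0^\infty\beta_0e^{-w}dw=R(u)$. Therefore

$$\frac pT=\Big\langle\frac\beta{\beta_0}\Big\rangle,\qquad\text{where}\quad\langle f\rangle:=\frac{\int_0^\infty f\beta_0e^{-w}dw}{\int_0^\infty\beta_0e^{-w}dw}.\tag{12}$$

The function $\beta_0/\sqrt w$ is decreasing and $U^2=4w/\nu$ is increasing. Chebyshev's association inequality, for the gamma law of shape $3/2$, yields

$$\langle U^K\rangle\le\frac{\Gamma((K+3)/2)}{\Gamma(3/2)}\Big(\frac4\nu\Big)^{K/2}\quad(K>0).\tag{13}$$

In particular $\langle U^2\rangle\le6/\nu$.

The upper bound in (8) now follows from Lemma II.5 and Jensen's inequality. The lower bound in (9) is immediate from Lemma II.5. The remaining two bounds follow from Lemmas II.4 and II.6, because $\vartheta<1/(6\nu)$ and (5) gives $0\le\psi/\sqrt a\le0.55/\sqrt\nu$.

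For the first part of (10), put $q=1/\sqrt\nu\le1$. Clearly $q^2/6+\log(1+0.55q)\le q$, and convexity gives $-\log(1-0.55q)\le q$. Also $1+6q^2\le e^{2q}$. Indeed, $e^{-y}(1+3y^2/2)$ equals $1$ at $y=0$, and its only local maximum on $(0,\infty)$, at $y=1+1/\sqrt3$, is below $0.98$.

For the second part, (4) gives

$$\frac1\pi\int_0^\infty U\sin^2\beta_0\,e^{-w}dw=\frac{B(u)}{\sqrt a}.$$

Integrating (11) therefore yields $|p-T_1|\le\langle U^2\rangle T\le6T/\nu$. ■

The same representation controls every order of the expansion. Let $m_l=\sum_jb_j^{l+2}/\sum_jb_j^2$, with $b_j=\mu_j/\mu_1$. Define power series $W$ and $Z$, and polynomials $P_l$, by

$$W(z)=\Big(\sum_{l\ge0}\frac{2m_l}{l+2}z^l\Big)^{-1/2},\qquad Z(v)=vW(Z(v)),\qquad\log\Big(1+\omega\Big(\frac{Z(v)}v-1\Big)\Big)=\sum_{l\ge1}P_l(\omega)v^l.$$

The coefficients of $P_l$ are polynomials in $m_1,\dots,m_l$. Put

$$A_l=\frac\varsigma\pi\int_0^\infty\operatorname{Im}\Big[(i\rho)^lP_l\Big(\frac{i\rho}{i\rho+\varsigma u}\Big)\Big]\rho e^{-\rho^2/2}\,d\rho.$$

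For example, $P_1(\omega)=-m\omega/3$ and $A_1=-\varsigma mB(u)/3$, which recovers $T_1$. The next two results are proved in the appendix.

**Theorem II.2.** *Under the assumptions of Theorem II.1, for every integer $K\ge2$,*

$$\Big|p(t)-e^{-I}\Big(R(u)+\sum_{l=1}^{K-1}A_l\Big(\frac2\nu\Big)^{l/2}\Big)\Big|\le\frac{\Gamma((K+3)/2)}{\Gamma(3/2)}\Big(\frac{64}\nu\Big)^{K/2}T(t).$$

When $\nu\ge64$, the choice $K=2\lfloor\nu/64\rfloor$ makes the relative error $O(\nu^{3/2}e^{-\nu/64})$, with an absolute constant.

**Corollary II.1.** *Under the same assumptions, let $r=\sqrt{2I}$. The Lugannani–Rice formula*

$$T_{\rm LR}(t)=Q(r)+\frac{e^{-I}}{\sqrt{2\pi}}\Big(\frac1u-\frac1r\Big)$$

*satisfies $|p(t)-T_{\rm LR}(t)|\le20\,T(t)/\nu$.*

To interpret these results, note that $R(u)$ is of order $1/(1+u)$. The Chernoff bound therefore overestimates each tail by a factor of exact order $1+u$. For a fixed signal and $t=1\pm\epsilon$ with $\epsilon\to0$, we have $2I\sim u^2\sim M\Lambda\epsilon^2/2$, so the diversity of Theorem I.1 reappears.

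Diversity also improves the accuracy. If the components are orthogonal with equal norms, then $\nu=MJ$ at every threshold. If they are collinear, then $\nu=M$. In general:

- For $t<1$ we have $b_j\ge\ell_j/\ell_1$, so $\nu\ge M\|\lambda\|_2^2/\|\lambda\|_\infty^2$.
- For $t=1+\epsilon$, suppose that $\gamma=\epsilon\|\lambda\|_1\|\lambda\|_\infty/\|\lambda\|_2^2<1$. From $\epsilon\ge\theta\sum_j\ell_j^2$ we get $\theta\ell_1\le\gamma$. Hence $b_j\ge(1-\gamma)\ell_j/\ell_1$ and $\nu\ge(1-\gamma)^2M\|\lambda\|_2^2/\|\lambda\|_\infty^2$.

Neither order in (10) can be improved. Take equal $\ell_j$, so that $\beta=\beta_*$ and $\kappa=\sqrt{8/\nu}$. As $t\to1$ from either side, $T_1/T\to1-2\varsigma/(3\sqrt{\pi\nu})$, so the error of $T$ has order $\nu^{-1/2}$. As $t\to\infty$, we have $T_1/T\to1$, while Lemma II.6 and (5) give $p/T\to e^{-\vartheta}=1-1/(6\nu)+O(\nu^{-2})$.

Finally, the matrix enters only through Lemma II.1. The results therefore hold for every nonzero positive semidefinite quadratic form in a finite-dimensional standard Gaussian vector. They also hold for independent Gaussian blocks, with $\lambda_j=\|x_j\|_2^2$.

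## III. Experiments

We illustrate Theorem II.1 on signals whose tail probabilities are known in closed form. The entries below are evaluations of formulas, not simulations. For the spectrum $(2/3,1/3)$ with $M=2$, we use $P(Y\le t)=(1-e^{-3t/2})^2$. The other rows are chi-square tails.

| Spectrum $\ell$ | $M$ | $t$ | $\nu$ | Chernoff $e^{-I}$ | $T$ | $T_1$ | True $p$ |
|---|---|---|---|---|---|---|---|
| 16 equal entries | 4 | 3/2 | 64 | 0.0486 | 0.00620 | 0.00592 | 0.00593 |
| $(2/3,1/3)$ | 2 | 5/2 | 2.125 | 0.369 | 0.0607 | 0.0444 | 0.0465 |
| $(2/3,1/3)$ | 2 | 7/18 | 3.125 | 0.535 | 0.153 | 0.191 | 0.195 |
| one entry | 1 | 4 | 1 | 0.446 | 0.0718 | 0.0426 | 0.0455 |

The first row has the parameters $J=16$ and $M=4$ used in the experiments of [1]. There the bound of Theorem I.1 exceeds $1$, and the Chernoff bound is too large by a factor of about eight. Inequality (8) certifies that $0.00578\le p\le0.00649$. The last row shows that the leading term remains within a small factor of the truth even with one row per block.

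## IV. Conclusion

For Gaussian block diagonal matrices with a repeated block, we have determined the probability of distortion up to a factor $e^{1/\sqrt M}$, for every nonzero signal and tolerance. We have also given explicit uniform error bounds for the higher corrections and for the Lugannani–Rice formula. Evaluating the bounds requires the spectrum of the signal and the solution of one monotone scalar equation for each tail.

We have not optimized the numerical constants. The proofs use the Gaussian law of the block, and we make no claim for other entry distributions.

## V. Appendix

*Proof of Lemma II.3:*

For $z=\xi+i\eta$ with $\eta>0$, let $\phi(z)=-\arg(1-z)\in(0,\pi)$, so that $\cot\phi=(1-\xi)/\eta$. Then

$$\operatorname{Im}H=\alpha\sum_j\big(\phi(b_jz)-b_j\eta\big),\qquad H'=\alpha\sum_j\frac{b_j^2z}{1-b_jz},\qquad\operatorname{Im}H'=\alpha\eta\sum_j\frac{b_j^2}{|1-b_jz|^2}>0.$$

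For fixed $\eta$, the function $\operatorname{Im}H$ is strictly increasing in $\xi$. It is negative at $\xi=0$ and tends to $\alpha(n\pi-\eta\sum_jb_j)$ as $\xi\to\infty$. So it has one zero, with $\xi>0$, when $\eta<\eta_0:=n\pi/\sum_jb_j$, and no zero otherwise. The zero depends smoothly on $\eta$, and $\xi\to\infty$ as $\eta\to\eta_0$.

Let $g(\eta)=1-\eta\cot\eta$. This function is convex on $[0,\pi)$, with $g(0)=0$. We claim that on the curve

$$\phi(z)\le\eta,\qquad\text{and hence}\quad\xi\le g(\eta)\ \text{ when }\eta<\pi.\tag{14}$$

If $\phi(z)>\eta$, then $\eta<\pi$ and $\xi>g(\eta)$. Convexity gives $b_j\xi>g(b_j\eta)$, that is, $\phi(b_jz)>b_j\eta$, for every $j$. This contradicts $\operatorname{Im}H=0$, and proves (14). In particular $z\to0$ as $\eta\to0$.

On the curve put

$$w=-H(z)=\alpha\sum_j\big(\log|1-b_jz|+b_j\xi\big).\tag{15}$$

Then $dz=-dw/H'$, so $dw/d\eta=|H'|^2/\operatorname{Im}H'>0$. Thus $w$ increases from $0$ to $\infty$.

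Now let $F=\sum_jb_jG_j/(1-cb_j)-\alpha\sum_jb_j$. For $\operatorname{Re}z<1$ we have $\mathbf Ee^{(z-c)F}=e^{H(z)-H(c)}$. Laplace inversion and conjugate symmetry give

$$\varsigma P(\varsigma F>0)=\frac{e^{-H(c)}}\pi\operatorname{Im}\int_0^{i\infty}\frac{e^{H(z)}}{z-c}\,dz.$$

In the closed first quadrant, $|e^{H(z)}|=O(|z|^{-n\alpha})$ as $|z|\to\infty$. The integral therefore converges absolutely, and the contour may be moved to the curve. There $e^H=e^{-w}$ and $\operatorname{Im}(dz/(z-c))=\varsigma\,d\beta$. Since $\beta(0+)=0$, integration by parts completes the proof. ■

*Proof of Lemma II.4:*

By the Cauchy–Schwarz inequality,

$$\frac{dw}{d\eta}=\frac{|H'|^2}{\operatorname{Im}H'}\le\frac{a|z|^2}\eta,\tag{16}$$

with equality when $n=1$. For $n=1$ the curve is $\phi=\eta$, or $\xi=g(\eta)$ with $0<\eta<\pi$. Hence $w=aL(\eta_*)$, where

$$L(\eta)=\int_0^\eta\frac{g(y)^2+y^2}y\,dy\ge\frac{\eta^2}2.$$

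This gives the two statements about $z_*$.

We next show that

$$\phi(z(w))\le\eta_*(w)\le\eta(w).\tag{17}$$

While $\eta<\pi$, (14) and (16) give $dw/d\eta\le aL'(\eta)$. So $w\le aL(\eta)$ and $\eta\ge\eta_*$. When $\eta\ge\pi$ the same conclusion is trivial.

For the other inequality, put

$$F=\frac\alpha a\sum_j\frac{b_j^2(1-b_j)}{1-b_jz}.$$

Then $\operatorname{Im}F\ge0$ and $(1-z)H'=az(1-zF)$. Therefore

$$a\frac{d\phi}{dw}=-\operatorname{Im}\frac a{(1-z)H'}=-\operatorname{Im}\Big(\frac1z+\frac F{1-zF}\Big)=\frac\eta{|z|^2}-\frac{\operatorname{Im}F+\eta|F|^2}{|1-zF|^2}\le\frac\eta{|z|^2}.$$

Write $z=1-he^{-i\phi}$. By (14), $h\ge\phi/\sin\phi\ge1$. The quantity

$$\frac{|z|^2}\eta=\frac{h+1/h-2\cos\phi}{\sin\phi}$$

is increasing in $h\ge1$, and it equals $L'(\phi)$ at $h=\phi/\sin\phi$. Hence $a\,dL(\phi)/dw\le1$. Since $\phi\to0$ as $w\to0$, we obtain $aL(\phi)\le w$, which proves (17).

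Finally, $c<1$ and (17) give

$$\frac{\xi-c}\eta=-\cot\phi+\frac{1-c}\eta\le-\cot\eta_*+\frac{1-c}{\eta_*}=\frac{\xi_*-c}{\eta_*}.$$

The two sides are $\varsigma\cot\beta$ and $\varsigma\cot\beta_*$. ■

*Proof of Lemma II.5:*

*Step 1: identities on the curve.* Let $\sigma$ be the probability measure on $[0,1]$ with density $(2\alpha/a)\,\tau\,\#\{j:b_j\ge\tau\}$. Its mean is $2m/3$, and

$$H(z)=\frac{az^2}2\int\frac{\sigma(d\tau)}{1-\tau z}.\tag{18}$$

Put $\zeta=1/z$ and $k=\operatorname{Re}\zeta>0$. The equation $H(z)=-w$ becomes

$$-U^2\zeta=\int\frac{\sigma(d\tau)}{\zeta-\tau}.$$

Its imaginary part shows that $\hat\sigma(d\tau)=\sigma(d\tau)/(U^2|\zeta-\tau|^2)$ is a probability measure. Its real part shows that $\hat\sigma$ has mean $2k$. Let $V$ be the variance of $\hat\sigma$. We have

$$\sigma(d\tau)=U^2\big(|\zeta|^2+\tau(\tau-2k)\big)\,\hat\sigma(d\tau).$$

Integrating $1$ and $\tau$ against both sides gives

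$$U^2(|\zeta|^2+V)=1,\qquad\frac{2m}3=2k+U^2\int\tau(\tau-2k)^2\,\hat\sigma(d\tau).\tag{19}$$

Since $\hat\sigma$ lives on $[0,1]$, it follows that

$$V\le2k(1-2k)\le\frac14,\qquad V+k^2\le\frac13,\qquad0\le\frac m3-k\le\frac{U^2}8.\tag{20}$$

*Step 2: the one-sided bounds.* From (19) and $V\le2k$ we get $|z|^2\le U^2(1+2\xi)$. Hence

$$\eta^2\le U^2+2\xi U^2-\xi^2\le U^2(1+U^2).$$

If $\varsigma=1$, then $\tan\beta\le\eta/s\le\sqrt{1+U^2}\tan\beta_0$. Concavity of the arctangent on $[0,\infty)$ gives $\beta\le\sqrt{1+U^2}\,\beta_0$.

Let $\varsigma=-1$, so that $s<1$. If $\xi\ge s$, then $\beta\ge\pi/2\ge\beta_0$. Otherwise

$$\log|1-b_jz|\le-b_j\xi+\frac{b_j^2\eta^2}{2(1-\xi)^2},$$

and (15) gives $U\le\eta/(1-\xi)$. Thus $\cot\beta=(s-\xi)/\eta\le s(1-\xi)/\eta\le s/U$, and again $\beta\ge\beta_0$.

*Step 3: proof of (11) for $U\le1$.* Write $S=\sin\beta_0$, $C=\cos\beta_0$, and $d=1-\sqrt{1-U^2(V+k^2)}$. By (20), both $d$ and $U^2V$ lie in $[0,U^2/4]$, and $k\le1/3$. Multiplying $s+\varsigma\xi+i\eta$ by $U^2|\zeta|^2=1-U^2V$ shows that

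$$\beta=\arg\big(s(1-U^2V)+\varsigma kU^2+iU(1-d)\big).$$

Dividing by $s+iU$, we get $\beta-\beta_0=\arg(D_1+iD_2)$, where

$$D_1=1-C^2U^2V-S^2d+\varsigma kUSC,\qquad D_2=SC(U^2V-d)-\varsigma kUS^2.$$

Here $|D_1-1|\le U^2/4+U/6\le5U/12$ and $|D_2|\le SU(C/4+S/3)\le5SU/12$. So $D_1\ge7/12$, and $q=D_2/D_1$ satisfies $|q|\le5SU/7$. Consequently

$$|\arctan q-q|\le\frac{|q|^3}3\le0.13\,SU^2,\qquad|q-D_2|=|q||1-D_1|\le0.3\,SU^2.$$

By (20), we also have $|D_2+\varsigma mUS^2/3|\le\frac38SU^2$. The three errors sum to at most $SU^2\le U^2\beta_0$.

*Step 4: proof of (11) for $U>1$.* Note that $0\le mUS^2/3\le U\beta_0/3$. If $\varsigma=1$, Step 2 places the expression inside the absolute value in (11) between $-\beta_0$ and $(U^2/2+U/3)\beta_0$. This is enough.

If $\varsigma=-1$, the expression lies between $-U\beta_0/3$ and $\beta-\beta_0$. Here $\beta_0>\pi/4$, because $s<1<U$. When $U^2\ge3$, we have $\beta-\beta_0\le3\pi/4\le U^2\beta_0$. When $U^2<3$, Lemma II.4 gives

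$$\beta\le\operatorname{arccot}\frac{s-\xi_*}{\eta_*}\le\beta_0+\frac{\xi_*}{\eta_*}\le\beta_0+\frac1{\sqrt3}-\cot\sqrt3<\beta_0+\frac34.$$

We used that arccot is $1$-Lipschitz and that $g(\eta)/\eta$ is increasing. Since $3/4<\beta_0$, this proves (11). ■

*Proof of Lemma II.6:*

For $v>0$ with $1+\varsigma v/\sqrt a>0$, let

$$h(v)=\varsigma v\sqrt a-a\log(1+\varsigma v/\sqrt a).$$

The density of $G^\circ$ at $v$ is

$$f(v)=\frac{e^{-\vartheta-h(v)}}{\sqrt{2\pi}\,(1+\varsigma v/\sqrt a)}.$$

Using $h'(v)=v/(1+\varsigma v/\sqrt a)$ and $R'(v)=vR(v)-1/\sqrt{2\pi}$, we find

$$-\frac d{dv}\big(e^{-h(v)}R(v)\big)=e^\vartheta f(v)\Big(1+\varsigma\frac{\psi(v)}{\sqrt a}\Big).$$

Integrate from $u$ to the right endpoint of the support, where $e^{-h}R$ vanishes. Lemma II.3 with $n=1$ gives $P(G^\circ>u)=e^{-h(u)}\pi^{-1}\int_0^\infty\beta_*e^{-w}dw$, and the claim follows. ■

*Proof of Theorem II.2:*

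Fix $w$ and put $\omega=iU/(iU-c)$, so that $|\omega|=S=\sin\beta_0$. We will show that

$$\Big|\beta-\beta_0-\varsigma\operatorname{Im}\sum_{l=1}^{K-1}P_l(\omega)(iU)^l\Big|\le(4U)^K\beta_0.\tag{21}$$

The theorem then follows from (12) and (13), after the substitution $U=\rho\sqrt{2/\nu}$.

By (18), $W(z)^{-2}=\int(1-\tau z)^{-1}\sigma(d\tau)$ for $|z|<1$. The reciprocals of the points of the closed disc with center $1$ and radius $|z|$ form a disc, which is convex. Hence $|W(z)^2-1|\le|z|$. For $|z|\le2/3$ this gives

$$|W(z)|<4/3,\qquad|W(z)-1|\le1-\sqrt{1/3}<0.43.$$

By Rouché's theorem, for $|v|\le1/2$ the equation $Z=vW(Z)$ has exactly one solution in $|Z|<2/3$. This solution is simple, and so it is analytic in $v$. The function

$$f(v)=\log\big(1+\omega(W(Z(v))-1)\big)$$

is therefore analytic for $|v|\le1/2$, with $|f|\le-\log(1-0.43S)\le0.6S$. Cauchy's estimate gives $|P_l(\omega)|\le0.6\,S\,2^l$.

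Suppose that $U\le1/4$. The point $Z(iU)$ lies in the upper half-plane, and $H(Z(iU))=-w$ by (18). So $Z(iU)=z(w)$ by Lemma II.3. Since $e^{f(iU)}=(z-c)/(iU-c)$, we have $\beta-\beta_0=\varsigma\operatorname{Im}f(iU)$. The tail of the series is at most $1.2\,S(2U)^K$, which proves (21).

Suppose that $U>1/4$. The sum in (21) has modulus at most $0.6\,S(4U)^K$. By (11),

$$|\beta-\beta_0|\le(U/3+U^2)\beta_0\le0.15\,(4U)^K\beta_0.$$

So (21) holds in this case too. ■

*Proof of Corollary II.1:*

By (10), it suffices to show that $|T_{\rm LR}-T_1|\le14T/\nu$. Put $q=u/r$ and $d=(q-1)/s=\sqrt a\,(1/r-1/u)$.

By (18) at $z=c$, the measure $\tilde\sigma(d\tau)=q^2\sigma(d\tau)/(1-c\tau)$ is a probability measure on $[0,1]$. Let $\tilde\tau$ and $\tilde V$ be its mean and variance. Then

$$q^2=1-c\tilde\tau,\qquad\frac{2m}3=\tilde\tau-\frac{c\tilde V}{q^2},\qquad\tilde V\le1-\tilde\tau\le q^2.$$

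Consequently $d=\varsigma\tilde\tau/(1+q)$ and $|q-1|\le s/(1+q)$. Moreover,

$$\Big|d-\varsigma\frac m3\Big|\le\frac{|q-1|}{2(1+q)}+\frac12\Big|\tilde\tau-\frac{2m}3\Big|\le s.$$

For $\rho,y>0$, let $F_\rho(y)=1+u(u+y)/(\rho^2+y^2)$. Lemma II.2 and an integration by parts in (4) give, respectively,

$$e^IT_{\rm LR}-R(u)=-\frac d{\pi\sqrt a}\int_0^\infty\frac{\rho^2F_\rho(r)}{u^2+\rho^2}e^{-\rho^2/2}d\rho,\qquad B(u)=\frac1\pi\int_0^\infty\frac{\rho^2F_\rho(u)}{u^2+\rho^2}e^{-\rho^2/2}d\rho.$$

We have $F_\rho(u)\le3$ and

$$F_\rho(r)-F_\rho(u)=(q-1)(q+2)\frac{r^2}{\rho^2+r^2}+2\Big(\frac{r^2}{\rho^2+r^2}-\frac{u^2}{\rho^2+u^2}\Big).$$

The last bracket has modulus at most $|q-1|/(q+1)$, because $(\rho^2+r^2)(\rho^2+u^2)\ge\rho^2(u+r)^2$. Thus $|F_\rho(r)-F_\rho(u)|\le|q-1|(q+4)$, and

$$\Big|dF_\rho(r)-\varsigma\frac m3F_\rho(u)\Big|\le\frac{s(q+4)}{(1+q)^2}+3s\le7s.$$

Using (3), (5), and $s=u/\sqrt a$, we conclude that

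$$e^I|T_{\rm LR}-T_1|\le\frac{7\psi(u)}{a\sqrt{2\pi}}\le\frac{14}\nu R(u).\qquad■$$
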